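\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sps}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of quadratic convergence for\\
approximate Newton policy gradient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gupta, Yu, Ying, and Dhillon introduced an approximate Newton method for Markov decision
processes regularized by an $f$-divergence, and showed that its policies converge quadratically
near the optimum. This paper gives a self-contained proof of their theorem in about a page. The
proof combines the performance difference identity with the fact that one probability vector
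cannot exceed another in every entry. In the coordinates used by the algorithm, it bounds the
error after one step by $\gamma/(1-\gamma)$ times the Bregman divergence between the current and
optimal policies, where $\gamma$ is the discount factor. No Jacobian, convex conjugate, or strong
convexity constant is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mathcal M=(S,A,P,r,\gamma)$ be a Markov decision process (MDP) with finite state set $S$,
finite action set $A$, and discount factor $0<\gamma<1$. Action $a$ at state $s$ earns $r_s^a$ and
leads to state $t$ with probability $P^a_{st}$. A policy $\pi$ assigns to each state a probability
vector $\pi_s=(\pi_s^a)_{a\in A}$, and it is \emph{positive} if all its entries are. Put
\[
(P_\pi)_{st}=\sum_a\pi_s^aP^a_{st},\qquad (r_\pi)_s=\sum_a\pi_s^ar_s^a,\qquad Z_\pi=I-\gamma P_\pi .
\]
The matrix $Z_\pi^{-1}=\sum_{j\ge0}\gamma^jP_\pi^j$ satisfies $Z_\pi^{-1}\ge I$ and has row sums
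$1/(1-\gamma)$. Here and below, inequalities between arrays are entrywise, $\norm{\cdot}_\infty$ is
the largest absolute value of an entry, and $\norm{\cdot}$ is any fixed norm.

Given a positive prior policy $\mu$ and a coefficient $\tau>0$, the regularizer and the regularized
value function are
\begin{equation}\label{eq:value}
(h_\pi)_s=\sum_a\mu_s^a\,\phi(\pi_s^a/\mu_s^a),\qquad v_\pi=Z_\pi^{-1}(r_\pi-\tau h_\pi).
\end{equation}
The standing assumption is
\begin{equation}\label{eq:phi}
\phi\in C^2(0,\infty),\qquad \phi''>0,\qquad \lim_{x\downarrow0}\phi'(x)=-\infty .
\end{equation}
It covers the Kullback--Leibler (KL), reverse KL, and Hellinger divergences, and the
$\alpha$-divergences with $\alpha<1$. We set $\phi(0)=\lim_{x\downarrow0}\phi(x)\in(-\infty,\infty]$
and call $\pi$ \emph{admissible} if $h_\pi$ is finite. Every positive policy is admissible. For a
fixed weight vector $\rho>0$, the policy optimization problem is
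\begin{equation}\label{eq:optim}
\max_\pi\ E(\pi),\qquad E(\pi)=w_\pi^\top(r_\pi-\tau h_\pi),\qquad w_\pi=Z_\pi^{-\top}\rho>0 .
\end{equation}
Thus $E(\pi)=\rho^\top v_\pi$ for admissible $\pi$, and $E(\pi)=-\infty$ otherwise.

Li, Gupta, Yu, Ying, and Dhillon \cite{LGYYD} solve \eqref{eq:optim} by preconditioning the gradient
of $E$ with a diagonal approximation of its Hessian. Their main theorem \cite[Theorem~3.1]{LGYYD}
assumes \eqref{eq:phi} and strong convexity of $\phi$. It states that, with unit learning rate and
an initial policy close enough to the optimal policy $\pi^*$, the iterates converge to $\pi^*$ and
\begin{equation}\label{eq:quad}
\norm{\pi\sps{k+1}-\pi^*}\le C\norm{\pi\sps{k}-\pi^*}^2 .
\end{equation}

\subsection{Contributions}
\begin{itemize}
\item We prove this theorem under \eqref{eq:phi} alone. The proof compares a single step with the
optimal policy and yields the explicit inequality \eqref{eq:main}, from which \eqref{eq:quad}
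follows by Taylor's formula for $\phi$. Neither the value function, the Bellman operator, nor the
update map is differentiated. Sections~\ref{sec:pflemma} and~\ref{sec:pfmain} contain the whole
argument, including the existence of the iterates and the existence, uniqueness, and positivity of
$\pi^*$.
\item The same tools give, in a few more lines, the other two theoretical results of \cite{LGYYD}:
the accuracy of the diagonal Hessian approximation and the global convergence of the approximate
Newton flow. They also show that the iteration converges from every admissible initial policy.
\end{itemize}

\subsection{Background and related work}
The proof in \cite{LGYYD} studies differences of consecutive iterates. It uses the convex conjugate
of the regularizer and two derivatives of the advantage function. It obtains convergence from an
induction on two inequalities, upgrades this to superlinear convergence, and then derives
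\eqref{eq:quad}.

At unit learning rate the method is regularized policy iteration, whose global convergence is known
for strongly convex regularizers \cite{GSP}. The link between policy iteration and Newton's method
is classical \cite{PB}. For Shannon entropy, quadratic convergence of the values was proved by Cen
et al.\ \cite{Cen}, and more concisely by Liu, Li, and Wei \cite[Theorem~6.13]{LLW}. M\"uller and
Mont\'ufar \cite{MM} treat related natural gradient methods by appealing to a convergence theorem
for inexact Newton methods.

For general regularizers, the closest later work is that of Z.~Li et al.\ \cite{ZLi}. They use the
convex conjugate to differentiate the smoothed Bellman equation, show that its Jacobian is Lipschitz
with bounded inverse, identify regularized policy iteration with Newton's method for that equation,
and deduce quadratic convergence of the action values. Their regularizers are strongly convex but
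need not be separable. To reach \eqref{eq:quad} along this route, one must still compare value errors
with policy errors in both directions. The proof below makes only those two comparisons. One of them
is already quadratic, so the Newton analysis can be omitted altogether.

The ingredients have earlier sources. Identity \eqref{eq:id} is the performance difference lemma of
Kakade and Langford \cite{KL} in regularized form (see also \cite{Lan}). For Shannon entropy, its
consequence \eqref{eq:gap} is the soft suboptimality lemma of Mei et al.\ \cite[Lemma~26]{Mei}. That
policy iteration has no first-order error term in the policy was observed for dynamic discrete choice
models by Aguirregabiria and Mira \cite{AM}, who showed that its Jacobian vanishes at the fixed point.
Kasahara and Shimotsu \cite{KS} derived convergence rates for estimators from this property.
Identity \eqref{eq:gap} plays the same role here. Finally, Lemma~\ref{lem:mult}(b) extends a familiar
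maximum-norm bound for the logarithm of the softmax, used for instance in \cite{Cen}. What this paper
adds is the combination of these facts into \eqref{eq:main}, and the resulting proof.

\section{Approximate Newton method}\label{sec:method}

This section recalls the method of \cite{LGYYD}. For a positive policy $\pi$ and $v\in\R^S$, define
\[
\theta(\pi)_s^a=\phi'(\pi_s^a/\mu_s^a),\qquad q(v)_s^a=\bigl(r_s^a+\gamma(P^av)_s\bigr)/\tau .
\]
The method replaces the Hessian of $E$ by the diagonal matrix $\Lambda(\pi)$ with entries
$-\tau(w_\pi)_s\,\phi''(\pi_s^a/\mu_s^a)/\mu_s^a$. This gives the \emph{approximate Newton flow}
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm dt}\theta(\pi)_s^a=q(v_\pi)_s^a-\theta(\pi)_s^a+c_s ,
\end{equation}
where the multiplier $c_s$ keeps $\sum_a\pi_s^a=1$. The term $-(v_\pi)_s/\tau$ that appears in
\cite{LGYYD} does not depend on $a$ and has been absorbed into $c_s$. The algorithm takes Euler steps
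in $\theta$, choosing the multipliers so that each iterate is a policy. At unit learning rate it is
therefore $\pi\sps{k+1}=(\pi\sps{k})^+$, where
\begin{equation}\label{eq:update}
\theta(\pi^+)_s^a=q(v_\pi)_s^a+c_s .
\end{equation}
This is the scheme of \cite[Theorem~3.1]{LGYYD}, in which $\tau\theta$ is written $\nabla\Phi$.

The next lemma, proved in Section~\ref{sec:pflemma}, deals with the multipliers. Part (a) is also in
\cite{LGYYD} and is reproved for completeness.

\begin{lemma}\label{lem:mult}
\textup{(a)} For each $y\in\R^{S\times A}$ there is exactly one positive policy $N(y)$ such that
$\theta(N(y))_s^a=y_s^a+c_s$ for some $c\in\R^S$.

\textup{(b)} If $0\le\tilde y-y\le\delta$, then
$\norm{\theta(N(\tilde y))-\theta(N(y))}_\infty\le\delta$.
\end{lemma}

In particular, $\pi^+=N(q(v_\pi))$ is well defined and positive for every admissible $\pi$.

\section{Quadratic convergence}\label{sec:quad}

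For admissible $\pi$ and positive $\sigma$, let $D(\pi,\sigma)\in\R^S$ be the statewise Bregman
divergence
\[
D(\pi,\sigma)_s=(h_\pi)_s-(h_\sigma)_s-\sum_a\theta(\sigma)_s^a\,(\pi_s^a-\sigma_s^a).
\]
Since $\phi$ is strictly convex, $D(\pi,\sigma)\ge0$, and this vector vanishes only when
$\pi=\sigma$. The main result is proved in Section~\ref{sec:pfmain}.

\begin{theorem}\label{thm:main}
Under \eqref{eq:phi}, problem \eqref{eq:optim} has a unique maximizer $\pi^*$. It is positive, and
every admissible policy $\pi$ satisfies $v_\pi\le v_{\pi^*}$ and
\begin{equation}\label{eq:main}
\norm{\theta(\pi^+)-\theta(\pi^*)}_\infty\le\frac{\gamma}{1-\gamma}\,\norm{D(\pi,\pi^*)}_\infty .
\end{equation}
Consequently \eqref{eq:quad} holds for all $k\ge0$, with a constant $C>0$ independent of the
admissible initial policy, and $\pi\sps{k}\to\pi^*$ whenever $\norm{\pi\sps0-\pi^*}<1/C$.
\end{theorem}

\begin{remark}
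The constant in \eqref{eq:main} depends on $\gamma$ alone. For $\phi(x)=x\log x$, the method is the
entropy regularized natural policy gradient method, and \eqref{eq:main} reads
\[
\max_{s,a}\left|\log\frac{(\pi^+)_s^a}{(\pi^*)_s^a}\right|
\le\frac{\gamma}{1-\gamma}\,\max_s\mathrm{KL}(\pi_s\,\|\,\pi_s^*).
\]
\end{remark}

\paragraph{Two further consequences.}
The following statements are not needed for Theorem~\ref{thm:main}. They recover the results on the
Hessian and the flow in \cite[Section~2]{LGYYD}, and are proved in Sections~\ref{sec:pfhess}
and~\ref{sec:pfglobal}.

\begin{prop}\label{prop:hess}
As quadratic forms on the tangent space $\{\epsilon:\sum_a\epsilon_s^a=0\text{ for all }s\}$ of the
set of policies, $\nabla^2E(\pi)$ and $\Lambda(\pi)$ differ by $O(\norm{\pi-\pi^*})$ as $\pi\to\pi^*$.
\end{prop}

\begin{prop}\label{prop:global}
The iteration \eqref{eq:update} converges to $\pi^*$ from every admissible policy. Every solution of
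\eqref{eq:flow} that starts at a positive policy extends to all $t\ge0$ and converges to $\pi^*$.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mult}}\label{sec:pflemma}
\begin{proof}
Fix a state $s$.

(a) By \eqref{eq:phi}, $\psi=(\phi')^{-1}$ is an increasing $C^1$ bijection from
$(-\infty,\sup\phi')$ onto $(0,\infty)$. The required policy must have entries
$\mu_s^a\psi(y_s^a+c_s)$. As $c_s$ runs over $(-\infty,\,\sup\phi'-\max_ay_s^a)$, their sum increases
continuously and strictly from $0$ to $\infty$, so it equals $1$ exactly once.

(b) The numbers $\theta(N(\tilde y))_s^a-\theta(N(y))_s^a$, $a\in A$, differ from
$\tilde y_s^a-y_s^a$ by a common constant, so they lie in a closed interval of length $\delta$. Since
$\phi'$ is strictly increasing, they have the same signs as the numbers $N(\tilde y)_s^a-N(y)_s^a$,
which sum to zero. The interval therefore contains $0$, and so it lies in $[-\delta,\delta]$.
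\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
\begin{proof}
\textbf{Step 1. Compare two policies.}
Let $\pi$ and $\sigma$ be admissible. By \eqref{eq:value} and
$Z_\pi=Z_\sigma-\gamma(P_\pi-P_\sigma)$,
\[
[Z_\pi(v_\pi-v_\sigma)]_s
=\tau\Bigl[\sum_a(\pi_s^a-\sigma_s^a)\,q(v_\sigma)_s^a-(h_\pi)_s+(h_\sigma)_s\Bigr].
\]
Because $\sum_a(\pi_s^a-\sigma_s^a)=0$, the update \eqref{eq:update} lets us replace $q(v_\sigma)$ by
$\theta(\sigma^+)$. This gives
\begin{equation}\label{eq:id}
v_\pi-v_\sigma=\tau Z_\pi^{-1}\bigl[D(\sigma,\sigma^+)-D(\pi,\sigma^+)\bigr].
\end{equation}

\textbf{Step 2. Identify the optimal policy.}
The function $E$ is continuous from the compact set of policies to $[-\infty,\infty)$ and is finite
at $\mu$, so it has an admissible maximizer $\sigma$. Taking $\pi=\sigma^+$ in \eqref{eq:id} gives
\[
0\ge E(\sigma^+)-E(\sigma)=\tau\,w_{\sigma^+}^\top D(\sigma,\sigma^+).
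\]
Hence $\sigma=\sigma^+$, and in particular $\sigma$ is positive. For any fixed point
$\sigma=\sigma^+$, identity \eqref{eq:id} becomes
\begin{equation}\label{eq:gap}
v_\sigma-v_\pi=\tau Z_\pi^{-1}D(\pi,\sigma)\ge0 ,
\end{equation}
so $E(\sigma)>E(\pi)$ for all $\pi\ne\sigma$. Thus the maximizer $\pi^*$ is unique, and it is the only
fixed point.

\textbf{Step 3. Estimate one step.}
Let $d=\norm{D(\pi,\pi^*)}_\infty$. By \eqref{eq:gap},
\[
0\le v_{\pi^*}-v_\pi\le\frac{\tau d}{1-\gamma},\qquad\text{hence}\qquad
0\le q(v_{\pi^*})-q(v_\pi)\le\frac{\gamma d}{1-\gamma}.
\]
Since $\pi^*=N(q(v_{\pi^*}))$ and $\pi^+=N(q(v_\pi))$, Lemma~\ref{lem:mult}(b) gives \eqref{eq:main}.

As $\pi^*$ is positive and $\phi$ is $C^2$, Taylor's formula gives $d=O(\norm{\pi-\pi^*}^2)$ as
$\pi\to\pi^*$. As $(\pi^+)_s^a=\mu_s^a\psi(\theta(\pi^+)_s^a)$ and $\psi$ is $C^1$, \eqref{eq:main}
gives $\norm{\pi^+-\pi^*}=O(d)$ as $d\to0$. Therefore $\norm{\pi^+-\pi^*}\le C\norm{\pi-\pi^*}^2$ in a
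neighborhood of $\pi^*$. The left side is bounded, so after enlarging $C$ this also holds outside the
neighborhood. This proves \eqref{eq:quad}, and convergence follows from
$C\norm{\pi\sps{k}-\pi^*}\le(C\norm{\pi\sps0-\pi^*})^{2^k}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hess}}\label{sec:pfhess}
\begin{proof}
Let $\pi$ be positive and $\epsilon$ a small tangent vector. Apply \eqref{eq:id} to the pair
$(\pi+\epsilon,\pi)$ and expand $h_{\pi+\epsilon}$:
\[
E(\pi+\epsilon)-E(\pi)=\tau\sum_{s,a}(w_{\pi+\epsilon})_s
\Bigl[\bigl(\theta(\pi^+)-\theta(\pi)\bigr)_s^a\,\epsilon_s^a
-\frac{\phi''(\pi_s^a/\mu_s^a)}{2\mu_s^a}(\epsilon_s^a)^2\Bigr]+o(\norm{\epsilon}^2).
\]
The map $\pi\mapsto w_\pi$ is smooth with bounded derivative on the set of policies. The term of
second order in $\epsilon$ is thus
$\frac12\epsilon^\top\Lambda(\pi)\epsilon+O(\norm{\theta(\pi^+)-\theta(\pi)}\,\norm{\epsilon}^2)$.
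Finally, $\theta(\pi^+)-\theta(\pi)=O(\norm{\pi-\pi^*})$ by \eqref{eq:main} and because $\theta$ is
$C^1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:global}}\label{sec:pfglobal}
\begin{proof}
Adding a constant to $y$ does not change $N(y)$. Lemma~\ref{lem:mult}(b) therefore shows that
$\theta\circ N$ is $2$-Lipschitz for $\norm{\cdot}_\infty$, so $N$ is continuous.

\textbf{Step 1. The iteration.}
By \eqref{eq:id} with $\pi=\sigma^+$, the values $v_{\pi\sps{k}}$ are nondecreasing. They are bounded
above by $v_{\pi^*}$, so they tend to some $\bar v$. Hence $\pi\sps{k}$ tends to the positive policy
$\bar\pi=N(q(\bar v))$, and $v_{\bar\pi}=\bar v$ by continuity. So $\bar\pi$ is a fixed point, and
$\bar\pi=\pi^*$.

\textbf{Step 2. The flow.}
Equation \eqref{eq:flow} defines a continuous vector field on the positive policies. Let $\pi(t)$,
$0\le t<T$, be a maximal solution, and write $v(t)=v_{\pi(t)}$ and $\theta(t)=\theta(\pi(t))$.
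Differentiating $Z_\pi v=r_\pi-\tau h_\pi$ and using $\sum_a\dot\pi_s^a=0$, we get
\[
(Z_\pi\dot v)_s=\tau\sum_a\dot\pi_s^a\,(q(v)-\theta)_s^a
=\tau\sum_a\dot\pi_s^a\,\dot\theta_s^a\ge0,
\]
because $\phi''>0$. So $v(t)$ is nondecreasing and has a limit $\bar v\le v_{\pi^*}$. Variation of
constants in \eqref{eq:flow} gives
\[
\pi(t)=N(y(t)),\qquad y(t)=e^{-t}\theta(0)+\int_0^te^{u-t}q(v(u))\,\mathrm du .
\]
Since $y$ is bounded, $\pi(t)$ stays in a compact set of positive policies, and hence $T=\infty$. Then
$y(t)\to q(\bar v)$, so $\pi(t)\to N(q(\bar v))$. This limit equals $\pi^*$ as in Step~1.
\end{proof}

\section{Conclusion and discussion}

The quadratic convergence of the approximate Newton method comes from two facts. The loss in value
of a policy is a discounted sum of its Bregman divergences from $\pi^*$, so it is of second order in
the policy error. The error of the next policy, measured in $\theta$, is at most $\gamma/\tau$ times
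the largest such loss.

As in \cite{LGYYD}, the analysis assumes exact policy evaluation and a separable regularizer.
Separability is what makes the sign argument in Lemma~\ref{lem:mult}(b) work. The constant $C$ in
\eqref{eq:quad} can be large when $\pi^*$ is close to the boundary of the simplex. Inequality
\eqref{eq:main} shows that this dependence enters only when $D$ and $\theta$ are converted into a
norm on policies.

\end{document}
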